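# Sharp convergence rates for the tensor based varying-coefficient model with few subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-modal neuroimaging studies follow a few subjects over many time-points, and a tensor covariate can have far more entries than there are subjects. Guha Niyogi, Lindquist and Maiti proposed a varying-coefficient model of CP rank $R$ for such data. Their error bound requires a large number $N$ of subjects and a nonsingular spline design. We first replace it by a bound of optimal order, for the same estimator and for every design. We then determine the minimax rate when $N$ is fixed and the number $J$ of time-points grows. For coefficients of smoothness $s$ and Gaussian covariate paths of smoothness $\alpha$, the rate given the covariates is
$$J^{-2s/(2s+1)}+\{(\log J)^{1+2\alpha}/J\}^{s/(s+\alpha)}.$$
It is attained with $2R+2$ subjects, whatever the number of predictors. It cannot be improved until $N$ is of the order of the number of CP parameters in the predictor modes, at which point the second term disappears. For $\alpha>1$, the number of subjects needed is exactly $2R$.

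## I. Introduction

An experiment that combines fMRI with a second modality, such as EEG or eye-tracking, usually has long recordings and few participants. A natural analysis regresses one tensor-valued signal on the other, with a coefficient that changes smoothly in time. At any instant, however, $N$ subjects reveal only $N$ directions of the predictor space. If the covariates move continuously, neighbouring instants reveal almost the same directions. We ask how far a low-rank structure makes up for this shortage.

Our starting point is the model of Guha Niyogi, Lindquist and Maiti [1], with $P$ predictor entries, $Q$ response entries and CP rank $R$. Their Theorem 1 assumes that the Gram matrix of the spline design has smallest eigenvalue at least $\lambda>0$. With probability $1-CN^{-a\tau}$, it bounds the squared estimation error by an expression whose stochastic part has order
$$\lambda^{-1}RQ^2N^{2\tau+2}J. \tag{1}$$
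Their Theorem 2 treats the coefficient function under the same eigenvalue condition. For bounded covariates $\lambda=O(NJ)$, so (1) does not tend to zero. Moreover, $\lambda$ degenerates when $N<P$.

Related work on tensor regression includes the static CP model [2], its Tucker counterpart [3], and regression of a scalar on a functional tensor [4]. Oracle inequalities for matrix rank appear in [5]. The covering numbers in [6] extend such arguments to CP rank at the price of a logarithm of the dimension.

For varying coefficients, Klopp and Pensky [7] exploit low rank with independent observations. Law and Ritov [8] allow a single subject but assume compatibility conditions on the design. The degeneracy caused by continuous regressors was identified by Phillips, Li and Gao [9], who derive limit laws for kernel estimators with integrated regressors and no rank constraint. Changes of exponent caused by singularities at known locations are studied in [10], [11]. In our problem the singularities are random, and their locations depend on the unknown CP factors.

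This article makes two contributions. First, for the estimator of [1], we replace the factor multiplying $\lambda^{-1}$ in (1) by the number of parameters (Theorem 1). This step combines known tools. Second, and this is our main result, we dispense with the eigenvalue condition and find the minimax rate for a fixed number of subjects (Theorems 2 and 3). Put
$$r_J=J^{-2s/(2s+1)}+\left\{\frac{(\log J)^{1+2\alpha}}{J}\right\}^{s/(s+\alpha)}.$$
For Gaussian covariates of smoothness $\alpha$, the results are as follows. The numbers $D_-$ and $D_+$ count the CP parameters of the predictor modes up to constant factors.

| Number of subjects | Minimax risk given the covariates |
|---|---|
| $N<\min(2R,P)$ | at least $J^{-(1-\alpha/s)_+-o(1)}$; not identifiable if $\alpha>s$ |
| $2R+2\le N<D_-/\lceil\alpha+1/2\rceil$ | of exact order $r_J$ |
| $N\ge D_++3$ | of exact order $J^{-2s/(2s+1)}$ |

To our knowledge, no rate was previously known for the rank-constrained model in the middle range.

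Section II fixes notation, Section III gives the model and the estimators, and Section IV states the results. Section V discusses what remains open. Proofs are in the appendix.

## II. Basic notation, definitions and properties

Tensors are written $\mathsf A$, matrices $\mathbf A$ and vectors $\mathbf a$. The rank of a tensor is its CP rank. We write $\|\cdot\|_F$ for the Frobenius or Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm.

Let $t_j=j/J$. For an array-valued function $f$ on $[0,1]$ and an interval $I$, put
$$\|f\|_I^2=\int_I\|f(t)\|_F^2\,dt,\qquad \|f\|=\|f\|_{[0,1]},\qquad \|f\|_J^2=\frac1J\sum_{j=1}^J\|f(t_j)\|_F^2 .$$
The $L^2$ Sobolev space of order $s$ on $[0,1]$ is $\mathcal H^s$. The letters $c,C$ denote positive constants that do not depend on $J$.

Let $P=\prod_{l\le L}P_l$ and $Q=\prod_{m\le M}Q_m$. We identify $\mathbb R^{P_1\times\cdots\times P_L}$ with $\mathbb R^P$, and likewise for the responses. Define
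$$D_-=\max_l\,P_l\min(R,P/P_l),\qquad D_+=\min\Big(2R\sum_lP_l,\;P\Big).$$
Then $D_-\le D_+\le 2LD_-$. A tensor supported on $R$ fibres of one mode has rank at most $R$. Hence there is a linear space $\mathcal V\subset\mathbb R^P$ of dimension $D_-$ whose elements all have rank at most $R$.

## III. Tensor-on-tensor functional regression

The model is $\mathsf Y_i(t)=\langle\mathsf X_i(t),\beta(t)\rangle_L+\mathsf E_i(t)$ for $i\le N$. Stacking the subjects at time $t_j$ gives
$$\mathbf Y_j=\mathbf X_j\beta(t_j)+\mathbf E_j,\qquad \mathbf X_j=\mathbf X(t_j)\in\mathbb R^{N\times P},\quad \beta(t)\in\mathbb R^{P\times Q}.$$
Fix an integer $s\ge1$. Let $\mathcal B$ consist of the functions
$$\beta(t)=\sum_{r=1}^Rg_r(t)\,\mathbf a_r\mathbf b_r^{\rm T},$$
where $g_r\in\mathcal H^s$ and $\mathbf a_r,\mathbf b_r$ are rank-one tensors. Let $\mathcal B(\Lambda)=\{\beta\in\mathcal B:\|\beta^{(s)}\|\le\Lambda\}$ for $\Lambda>0$. No condition is placed on the sizes of the factors or on the angles between them.

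**The penalized spline estimator.** A tensor $\mathsf B$ with an additional mode of length $H$ defines a function $\beta_{\mathsf B}$ through $H$ B-splines. Write $\mathsf{ZB}=(\mathbf X_j\beta_{\mathsf B}(t_j))_j$. The criterion of [1] is
$$\mathcal Q(\mathsf B)=\|\mathsf Y-\mathsf{ZB}\|_F^2+NJ\,\Omega(\mathsf B),\qquad \Omega(\mathsf B)=\theta\|\beta_{\mathsf B}''\|^2+\phi\|\mathsf B\|_F^2 .$$
Its infimum over tensors of rank at most $R$ need not be attained. We let $\hat{\mathsf B}$ be such a tensor whose criterion is within $\delta^2\le1$ of the infimum, and put $\hat\beta=\beta_{\hat{\mathsf B}}$.

**An estimator for few subjects.** Let $R'=\min(2R,P)$. Let $\mathcal U$ be the set of $P\times R'$ matrices with orthonormal columns whose range is spanned by rank-one tensors. Let $\mathcal U_J\subset\mathcal U$ be a $1/J$-net in operator norm with at most $(3J)^{PR'}$ elements.

For an integer $K\le J^{1/3}$, consider the windows $I_k=((k-1)/K,k/K]$. For $\mathbf U\in\mathcal U$, let $\rho_j(\mathbf U)$ be the $R'$-th singular value of $\mathbf X_j\mathbf U$. Among the grid points of $I_k$, keep the half (rounded up) with the largest $\rho_j(\mathbf U)$. Call this set $G_k(\mathbf U)$, and put
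$$\eta_k(\mathbf U)=\min_{j\in G_k(\mathbf U)}\rho_j(\mathbf U).$$

Let $\Pi_{\mathbf U}$ fit, on each window, a least squares polynomial of degree less than $s$ to values given on $G_k(\mathbf U)$. For an array $\mathsf A=(\mathbf A_j)$ of $N\times Q$ matrices, define
$$\mathcal L_{\mathbf U}\mathsf A=\Pi_{\mathbf U}\big\{(\mathbf X_j\mathbf U)^+\mathbf A_j\big\}_j ,$$
where $+$ denotes the pseudoinverse. Put
$$V(K)=\max_{\mathbf U\in\mathcal U_J}\Big\{\sum_k\eta_k(\mathbf U)^{-2}+\log J\,\max_k\eta_k(\mathbf U)^{-2}\Big\},\qquad \mathcal E_J=\min_{K\le J^{1/3}}\Big\{K^{-2s}+\frac{V(K)}J\Big\}.$$
With the minimizing $K$, let $\tilde\beta\in\mathcal B$ minimize
$$\Phi(\beta')=\max_{\mathbf U\in\mathcal U_J}\|\mathcal L_{\mathbf U}(\mathsf Y-\mathbf X\beta')\|+K^{-s}\|(\beta')^{(s)}\|$$
to within $K^{-s}$. Set $\tilde\beta=0$ if $\mathcal E_J=\infty$.

Minimizing a maximum of linear residual statistics is in the spirit of the Dantzig selector [12]. The estimator uses $R$ and $s$. It does not use $\Lambda$, the noise level or the smoothness of the covariates.

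## IV. Theory

### A. Identifiability

Suppose that $N<P$, the paths are continuous and the knots are equally spaced. Multiply one B-spline by a vector in the kernel of $\mathbf X(t)$, for some $t$ in its support. This shows that $\lambda=o(J/H)$ as $H\to\infty$, whereas a well-conditioned design has $\lambda\asymp J/H$.

The rank constraint offers a substitute for $\lambda$. The difference $\Delta$ of two members of $\mathcal B$ has the form $\Delta(t)=\mathbf Uf(t)$, with a single $\mathbf U\in\mathcal U$ for all $t$. Lemma 1 below therefore gives
$$\|\Delta\|\le C\big\{\underline\eta^{-1}\|\mathbf X\Delta\|_J+K^{-s}\|\Delta^{(s)}\|\big\},\qquad \underline\eta=\inf_{\mathbf U\in\mathcal U}\min_k\eta_k(\mathbf U). \tag{2}$$
With few subjects, every window is nearly singular for some $\mathbf U$. The key fact, proved in Lemma 2, is that no single $\mathbf U$ is nearly singular in many windows.

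### B. Convergence rate

We use the following conditions. The first two are conditional on the covariates.

**(C1)** For some $a\ge2$, every response coordinate $q$ and all weights $u=(u_{ij})$, the errors satisfy $\|\sum_{i,j}u_{ij}\epsilon_{i,q}(t_j)\|_{L^a}\le\sigma_a\|u\|_F$.

**(C2)** $\mathbb E\exp\langle\mathsf A,\mathsf E\rangle\le\exp(\sigma^2\|\mathsf A\|_F^2/2)$ for every array $\mathsf A$.

**(C3)** The process $\mathbf X$ is adapted to a filtration $(\mathcal F_t)$ that is trivial for $t<0$, and $\kappa=\sup_t\|\mathbf X(t)\|_{\rm op}$ is almost surely finite. There are $\alpha,A_0,c_0>0$ such that, for $t\in[0,1]$, $t'\in[-1,t)$ and every Borel set $B$,
$$\mathbb P\{\mathbf X(t)\in B\mid\mathcal F_{t'}\}\le A_0\sup_{\mathbf S\in\mathbb R^{N\times P}}\mathbb P\{\mathbf S+c_0(t-t')^\alpha\mathbf G\in B\}.$$
Here $\mathbf G$ has independent standard normal entries.

**(C4)** $\mathbf X$ is a continuous centred Gaussian process whose Cameron–Martin space is the $\mathbb R^{N\times P}$-valued space $\mathcal H^{\alpha+1/2}$, with an equivalent norm.

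*Remark 1.* Condition (C1) allows arbitrary dependence between voxels. For errors independent of the covariates, it follows from the noise condition of [1] when the physical dependence measures are summable. This uses the martingale decomposition of [13] and Burkholder's inequality. Condition (C2) holds for Gaussian errors whose covariance has operator norm at most $\sigma^2$.

*Remark 2.* Condition (C3) is a form of local nondeterminism; see [14]. It covers Markov covariates whose transition and marginal densities have Gaussian upper bounds, and it remains true when $\alpha$ is increased. Condition (C4) implies (C3), by Lemma 3. It holds for independent Matérn processes of smoothness $\alpha$ and their invertible linear mixtures. The Ornstein–Uhlenbeck process has $\alpha=1/2$.

The first theorem holds for all $N$ and $J$, all covariates, and arbitrary observation times.

**Theorem 1.** *Write $\mathsf Y=\mu+\mathsf E$. There is a random variable $W$ such that, for every $\mathsf C$ of rank at most $R$,*
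$$\max\Big\{\|\mathsf Z\hat{\mathsf B}-\mu\|_F,\sqrt{NJ\Omega(\hat{\mathsf B})}\Big\}\le\|\mathsf{ZC}-\mu\|_F+\sqrt{NJ\Omega(\mathsf C)}+\delta+2W. \tag{3}$$

*(a) Under (C1), $\|W\|_{L^a}^2\le\sigma_a^2HPQ$.*

*(b) Under (C2), there is an absolute constant $C$ such that, with probability at least $1-2e^{-x}$,*
$$W^2\le C\sigma^2\{Rd\log(L+M+1)+x\},\qquad d=H+\sum_lP_l+\sum_mQ_m .$$

*In particular, if $\mu=\mathsf{ZB}_0$ with $\mathsf B_0$ of rank at most $R$, and the eigenvalue condition of [1] holds, then*
$$\|\hat{\mathsf B}-\mathsf B_0\|_F^2\le3\lambda^{-1}\{NJ\Omega(\mathsf B_0)+\delta^2+4W^2\}.$$

*Remark 3.* At the confidence level of [1], part (a) replaces $RQ^2N^{2\tau+2}J$ in (1) by $N^{2\tau}HPQ$. Since $\lambda>0$ forces $HP\le NJ$, the gain is at least of order $NQ$. The bound $W\le\|\mathsf E\|_F$ gives the factor $NQ$ without any summability condition.

For fixed $L+M$, the order $\min(Rd,HPQ)$ is optimal. Indeed, the fibre construction gives a linear space of tensors of rank at most $R$ with dimension at least $\min\{Rd/(L+M+1),HPQ\}$. For injective $\mathsf Z$ and white Gaussian errors, the minimax prediction risk on this space is $\sigma^2$ times its dimension.

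From now on $J\to\infty$, with $N$, $R$, the dimensions and the constants in (C1)–(C4) fixed. For an estimator $\check\beta$, let
$$\mathcal R_J(\check\beta)=\sup_{\beta\in\mathcal B(\Lambda)}\mathbb E\big[\|\check\beta-\beta\|^2\mid\mathbf X\big],\qquad \mathcal R_J^*=\inf_{\check\beta}\mathcal R_J(\check\beta).$$

**Theorem 2.** *Assume (C3).*

*(a) If (C2) holds and*
$$N>2R-1+\min(2,1/\alpha), \tag{4}$$
*then $\mathcal R_J(\tilde\beta)=O_P(r_J)$. Condition (4) holds whenever $N\ge2R+2$.*

*(b) If (C2) holds and $N\ge D_++3$, then $\mathcal R_J(\tilde\beta)=O_P(J^{-2s/(2s+1)})$.*

*(c) Let (C1) hold, $s=2$ and $(N-2R+1)\alpha>1$. Use cubic splines with equally spaced knots, $H\asymp J^{1/5}$, $\theta=J^{-4/5}$ and $\phi=0$. Then*
$$\mathcal R_J(\hat\beta)=O_P\big(\{(\log J)^{2\alpha}J^{-4/5}\}^{2/(2+\alpha)}\big).$$

Since $\alpha$ may be increased in (C3), part (c) shows that the estimator of [1] is itself consistent for every fixed $N\ge2R$.

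**Theorem 3.** *Assume (C4), and let the errors be independent $N(0,\sigma^2)$ variables, independent of $\mathbf X$. Put $\nu=\lceil\alpha+1/2\rceil$.*

*(a) For every $N$, $\liminf J^{2s/(2s+1)}\mathcal R_J^*>0$ almost surely.*

*(b) If $N\nu<D_-$, then $r_J=O_P(\mathcal R_J^*)$. Moreover, for large $J$ every estimator satisfies the unconditional bound*
$$\sup_{\beta\in\mathcal B(\Lambda)}\mathbb P\{\|\check\beta-\beta\|^2\ge cJ^{-s/(s+\alpha)}\}\ge c. \tag{5}$$

*(c) If $N<\min(2R,P)$, then $\liminf J^\gamma\mathcal R_J^*>0$ almost surely for every $\gamma>(1-\alpha/s)_+$. If also $\alpha>s$, then $\beta$ is not identifiable given $\mathbf X$.*

*Remark 4.* Under (4) and $N\nu<D_-$, the two theorems match, including the logarithm. The second term of $r_J$ dominates exactly when $\alpha\ge1/2$. By (5), its exponent is not an effect of conditioning on the covariates.

For $\alpha>1$, condition (4) reads $N\ge2R$. Since $(1-\alpha/s)_+<s/(s+\alpha)$, the risk with $2R-1$ subjects is larger by a power of $J$, provided $P\ge2R$.

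As an example, take $R=3$, $s=2$ and a $64\times64$ Ornstein–Uhlenbeck covariate, so that $P=4096$. The exponent is at most $3/4$ for $N\le5$. The rate is $(\log^2J/J)^{4/5}$ for $8\le N\le191$, and $J^{-4/5}$ for $N\ge771$.

## V. Discussion

With a well-conditioned design, low rank reduces the dimension factor in the risk. With few subjects it can also improve the exponent. The unconstrained model corresponds to $R\ge PQ$, so Theorem 3(c) applies to it whenever $N<P$. For $\alpha\ge1/2$, its risk then exceeds $r_J$ by a power of $J$.

Several questions remain open. We have not found the exact rate for $D_-/\nu\le N<D_++3$ when $\alpha\ge1/2$, or for the values of $N$ that violate (4). For $\alpha\ge1/2$, the unconditional rate is determined only up to the logarithmic factor. Theorems 2 and 3 use a common grid, and their constants depend on the dimensions. Finally, both estimators solve nonconvex problems, and we make no claim about efficient computation.

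## Appendix: Proofs of Theorems 1, 2 and 3

Except in the proof of Theorem 1, $J$ is large. In particular, each window contains between $J/(2K)$ and $2J/K$ grid points.

### A. Technical lemmas

**Lemma 1.** *Let $K\le J^{1/3}$, $\mathbf U\in\mathcal U$ and $f\in\mathcal H^s$. With $C$ depending only on $s$,*
$$\|\mathcal L_{\mathbf U}\mathsf A\|_{I_k}^2\le\frac{C}{J\eta_k(\mathbf U)^2}\sum_{t_j\in I_k}\|\mathbf A_j\|_F^2, \tag{6}$$
$$\|f-\Pi_{\mathbf U}f\|\le CK^{-s}\|f^{(s)}\|,\qquad \|f\|_J\le C(\|f\|+K^{-s}\|f^{(s)}\|). \tag{7}$$
*Consequently (2) holds.*

*Proof.* Write $G_k=\{j_1<j_2<\cdots\}$ and $\ell=\lfloor|G_k|/s\rfloor\ge J/(8sK)$. The tuples $(j_i,j_{i+\ell},\dots,j_{i+(s-1)\ell})$, $i\le\ell$, are disjoint, and the times in each are $1/(8sK)$-separated. Apply Lagrange interpolation on each tuple and average over the tuples. For every polynomial $p$ of degree less than $s$, this gives
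$$\|p\|_{I_k}^2\le CJ^{-1}\sum_{j\in G_k}\|p(t_j)\|_F^2 .$$
Least squares fitting contracts the sum of squares on $G_k$. Hence, for any data $z=(z_j)$,
$$\|\Pi_{\mathbf U}z\|_{I_k}^2\le CJ^{-1}\sum_{j\in G_k}\|z_j\|_F^2. \tag{8}$$
This proves (6).

The Taylor polynomial $p$ of $f$ on $I_k$ satisfies $\sup_{I_k}\|f-p\|_F^2\le K^{1-2s}\|f^{(s)}\|_{I_k}^2$. Since $\Pi_{\mathbf U}p=p$, applying (8) to $f-p$ gives the first part of (7). The second follows from the same Taylor bound and $\sup_{I_k}\|p\|_F^2\le CK\|p\|_{I_k}^2$.

Finally, if $\Delta=\mathbf Uf$ and $\underline\eta>0$, then $\mathcal L_{\mathbf U}(\mathbf X\Delta)=\Pi_{\mathbf U}f$. So (6) and (7) give (2). ∎

The next lemma uses the moment method for occupation times [14], [15], made uniform over subspaces and scales.

**Lemma 2.** *Assume (C3) and $n\alpha>1$, where $n=N-2R+1$. For every $\varepsilon>0$ there are $c,C$ such that, for large $J$, with probability at least $1-\varepsilon$ and for all $K\le J^{1/3}$,*
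$$\underline\eta\ge c(K\log J)^{-\alpha},\qquad V(K)\le C\{K+K^{2\alpha}(\log J)^{1+2\alpha}\}.$$

*Proof.* **One time-point.** Fix $\mathbf U$. The matrix $\mathbf{GU}$ is standard Gaussian. Suppose that $\mathbf{SU}+\tau\mathbf{GU}$ has smallest singular value at most $\eta$. Then some column lies within $\sqrt{R'}\eta$ of the span of the others. That span has codimension at least $n$. Conditioning on the other columns shows that the probability is at most $C(\eta/\tau)^n$.

Put $\xi_j=\mathbf 1\{\rho_j(\mathbf U)\le\eta\}$. By (C3), for every $i\ge0$,
$$\mathbb E\Big[\sum_{j>i}\xi_j\,\Big|\,\mathcal F_{t_i}\Big]\le J\int_0^\infty\min(1,C\eta^nu^{-n\alpha})\,du\le b,$$
where $b=C(J\eta^{1/\alpha}+1)\ge1$.

**One subspace.** Successive conditioning gives $\mathbb E\sum_{j_1<\dots<j_\ell}\xi_{j_1}\cdots\xi_{j_\ell}\le b^\ell$. Therefore $\mathbb E\prod_j\{1+\xi_j/(2b)\}\le2$. Since $\log\{1+1/(2b)\}\ge1/(4b)$,
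$$\mathbb P\Big\{\sum_j\xi_j\ge4bx\Big\}\le2e^{-x}. \tag{9}$$

**All subspaces.** Choose $\kappa_0$ with $\mathbb P(\kappa>\kappa_0)\le\varepsilon/2$. For each $\ell\ge0$, take a $2^{-\ell}/\kappa_0$-net of $\mathcal U$ with at most $(1+2^{\ell+1}\kappa_0)^{PR'}$ elements. Apply (9) to its elements with $\eta=2^{1-\ell}$ and $x=x_0(\ell+1)$. For large $x_0$, the failure probabilities sum to at most $\varepsilon/2$.

Each $\rho_j$ is $\kappa$-Lipschitz in $\mathbf U$. Thus, with probability at least $1-\varepsilon$, for all $\mathbf U\in\mathcal U$ and $0<\eta\le1$,
$$\#\{j:\rho_j(\mathbf U)\le\eta\}\le C(J\eta^{1/\alpha}+1)\log(2/\eta).$$
A window with $\eta_k(\mathbf U)\le\eta$ contains at least $J/(4K)$ such indices. Hence
$$\#\{k:\eta_k(\mathbf U)\le\eta\}\le C_1(K\eta^{1/\alpha}+K/J)\log(2/\eta). \tag{10}$$

**Summation.** Put $\eta_*=(2C_1\alpha K\log J)^{-\alpha}$. For large $J$ we have $\log(2/\eta_*)\le\alpha\log J$. The right side of (10) at $\eta_*$ is then at most $1/2+o(1)<1$. So $\underline\eta\ge\eta_*$.

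For $\eta\ge\eta_*$ we have $\eta^{1/\alpha}\ge1/J$. Grouping the windows dyadically and using (10),
$$\sum_k\eta_k(\mathbf U)^{-2}\le K+CK\sum_{\ell\ge0:\,2^{-\ell}\ge\eta_*}(\ell+1)2^{\ell(2-1/\alpha)}\le
\begin{cases}CK,&\alpha<1/2,\\ CK\log^2J,&\alpha=1/2,\\ C\eta_*^{-2},&\alpha>1/2.\end{cases}$$
Adding $\eta_*^{-2}\log J$ gives the bound on $V(K)$. ∎

For a linear functional $F$ of finitely many values of a Gaussian path, $\operatorname{Var}F(\mathbf X)$ is the supremum of $F(x)^2$ over the Cameron–Martin unit ball. We use this in the next two lemmas.

**Lemma 3.** *Under (C4), the paths belong to the Hölder space $C^{\alpha'}$ for every non-integer $\alpha'\in(0,\alpha)$, and (C3) holds.*

*Proof.* Sobolev embedding bounds the increment variances of $\mathbf X$ and of its mean-square derivatives. Kolmogorov's criterion then gives the first claim.

For the second, use the natural filtration and put $h=t-t'$. Let $\chi$ be smooth and supported in $(-1,1)$, with $\chi(0)=1$. For $\|\mathbf A\|_F=1$, the path $u\mapsto\chi((u-t)/h)\mathbf A$ vanishes up to time $t'$ and has Cameron–Martin norm at most $Ch^{-\alpha}$. Every linear predictor of $\langle\mathbf X(t),\mathbf A\rangle$ from $\mathcal F_{t'}$ therefore has error variance at least $ch^{2\alpha}$. So the conditional law of $\mathbf X(t)$ is Gaussian with covariance at least $ch^{2\alpha}\mathbf I$. This gives (C3) with $A_0=1$. ∎

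The last lemma finds many windows in which the covariates are unusually close to a polynomial. For Brownian motion, the existence of such windows goes back to [16]. For a path $x$, let $p_k$ be its least squares polynomial of degree less than $\nu$ on all grid points of $I_k$, and put
$$\mathcal T_kx=(K/J)^{1/2}\big(x(t_j)-p_k(t_j)\big)_{t_j\in I_k}.$$

**Lemma 4.** *Assume (C4), $K\to\infty$ and $K\le\sqrt J$. Then $\mathbb E\|\mathcal T_k\mathbf X\|_F^2\le CK^{-2\alpha}$. With probability tending to one, at least $\sqrt K$ windows satisfy $\|\mathcal T_k\mathbf X\|_F^2\le C(K\log K)^{-2\alpha}$.*

*Proof.* **Covariances.** Let $|x|_I$ be the Sobolev–Slobodeckij seminorm of order $\alpha+1/2$ on $I$. Its square is superadditive over disjoint intervals. The Bramble–Hilbert lemma [17], Sobolev embedding and scaling give
$$\inf_{\deg p<\nu}\sup_I\|x-p\|_F^2\le C|I|^{2\alpha}|x|_I^2 .$$
Hence $\sum_k\|\mathcal T_kx\|_F^2\le CK^{-2\alpha}$ on the Cameron–Martin unit ball. So the covariance of the whole vector $(\mathcal T_k\mathbf X)_{k\le K}$ has operator norm at most $CK^{-2\alpha}$.

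Now split $I_k$ into $\ell\le J/K$ equal parts and apply the same inequality on each. The image of the unit ball under $\mathcal T_k$ lies within squared distance $CK^{-2\alpha}\ell^{-2\alpha-1}$ of a subspace of dimension at most $NP\nu\ell$. Also, $\mathcal T_k$ has rank at most $2NPJ/K$. By the min-max principle, the $i$-th eigenvalue of the covariance of $\mathcal T_k\mathbf X$ is at most $CK^{-2\alpha}i^{-2\alpha-1}$.

Thus $\|\mathcal T_k\mathbf X\|_F^2$ is stochastically dominated by $CK^{-2\alpha}\sum_ii^{-2\alpha-1}z_i^2$, with independent standard normal $z_i$. This proves the first claim.

**One window.** Fix an integer $\ell\ge1$. By Markov's inequality, the terms of the series with $i>\ell$ sum to at most $C\ell^{-2\alpha}$ with probability at least $1/2$. The remaining terms sum to at most $\ell^{-2\alpha}$ if $|z_i|\le(i/\ell)^{\alpha+1/2}$ for all $i\le\ell$. That event has probability at least $c^\ell(\ell!/\ell^\ell)^{\alpha+1/2}$. Consequently
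$$\mathbb P\{\|\mathcal T_k\mathbf X\|_F\le\varrho\}\ge e^{-C_2\ell},\qquad \varrho=C_3(K\ell)^{-\alpha}.$$
Take $\ell=\lfloor\log K/(4C_2)\rfloor$, so that this probability is at least $K^{-1/4}$.

**Many windows.** Let $\psi(u)=\min\{1,(2-u)_+\}$ and $F=\sum_k\psi(\|\mathcal T_k\mathbf X\|_F/\varrho)$. Then $\mathbb EF\ge K^{3/4}$. Also, $F$ is a $\sqrt K/\varrho$-Lipschitz function of $(\mathcal T_k\mathbf X)_k$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}F\le CK^{-2\alpha}K/\varrho^2\le CK(\log K)^{2\alpha}.$$
By Chebyshev's inequality, $F\ge K^{3/4}/2$ with probability tending to one. At least $F$ windows have $\|\mathcal T_k\mathbf X\|_F\le2\varrho$. ∎

### B. Proof of Theorem 1

Let $T$ consist of zero and the unit vectors of the form $\mathsf{ZA}$ with $\operatorname{rank}\mathsf A\le2R$. Put $W=\sup_{u\in T}\langle\mathsf E,u\rangle$.

Write $y=\|\mathsf Z\hat{\mathsf B}-\mu\|_F$ and $y_0=\|\mathsf{ZC}-\mu\|_F$. As in [1], [5], we expand the inequality $\mathcal Q(\hat{\mathsf B})\le\mathcal Q(\mathsf C)+\delta^2$. The cross term is at most $2W(y+y_0)$, so
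$$(y-W)^2+NJ\Omega(\hat{\mathsf B})\le(y_0+W)^2+NJ\Omega(\mathsf C)+\delta^2 .$$
This gives (3). Taking $\mathsf C=\mathsf B_0$ gives the last assertion of the theorem.

(a) Let $(u_i)$ be an orthonormal basis of the column space of the $NJ\times HP$ spline design. Then $W^2\le\sum_{i,q}\langle u_i,\mathsf E_{\cdot q}\rangle^2$. There are at most $HPQ$ terms, and each has $L^{a/2}$ norm at most $\sigma_a^2$.

(b) For fixed $g$, the quantity $\langle g,\mathsf{ZA}\rangle$ is a polynomial of degree $m=L+M+1$ in the $p=2Rd$ factor entries of $\mathsf A$. By Warren's theorem, in the form given in [18], $v\ge p$ such polynomials have at most $(8emv/p)^p$ sign patterns. The half-spaces $\{g:\langle g,u\rangle>0\}$, $u\in T\setminus\{0\}$, therefore have VC dimension $v\le Cp\log m$.

Under the standard Gaussian measure, the symmetric difference of the half-spaces of $u$ and $u'$ has measure $\angle(u,u')/\pi\ge\|u-u'\|_F/\pi$. By Haussler's theorem [19], an $\epsilon$-separated family of sets of VC dimension $v$ has at most $e(v+1)(2e/\epsilon)^v$ members. The $\epsilon$-entropy of $T$ is thus at most $Cp\log m\,\log(C/\epsilon)$, whatever $\mathsf Z$ is. The tail form of Dudley's inequality [20, Theorem 8.1.6] finishes the proof. ∎

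### C. Proof of Theorem 2

We first show that, under (C2), there is $c>0$ such that
$$\mathcal R_J(\tilde\beta)\le C\mathcal E_J\quad\text{whenever }\mathcal E_J\le1\text{ and }\kappa\le c\sqrt J. \tag{11}$$

Let $K$ be the selected number of windows, and put $\zeta=\max_{\mathbf U\in\mathcal U_J}\|\mathcal L_{\mathbf U}\mathsf E\|$. Write $\Delta=\tilde\beta-\beta=\mathbf U_0f$ with $\mathbf U_0\in\mathcal U$. Then $\|f\|=\|\Delta\|$ and $\|f^{(s)}\|=\|\Delta^{(s)}\|$.

Choose $\mathbf U\in\mathcal U_J$ within $1/J$ of $\mathbf U_0$. Since $\max_k\eta_k(\mathbf U)^{-2}\le V(K)\le J$, the matrices $\mathbf X_j\mathbf U$ have full column rank at the retained points. Therefore
$$\Pi_{\mathbf U}f=\mathcal L_{\mathbf U}(\mathbf X\Delta)+\mathcal L_{\mathbf U}\{\mathbf X(\mathbf U-\mathbf U_0)f\}.$$
By (6), the last term has norm at most $C\kappa J^{-1/2}\|f\|_J$. For small $c$, the two bounds in (7) yield
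$$\|\Delta\|\le2\|\mathcal L_{\mathbf U}(\mathbf X\Delta)\|+CK^{-s}\|\Delta^{(s)}\|.$$
We have $\mathbf X\Delta=\mathsf E-(\mathsf Y-\mathbf X\tilde\beta)$ and $\Phi(\tilde\beta)\le\Phi(\beta)+K^{-s}\le\zeta+(\Lambda+1)K^{-s}$. Hence
$$\|\Delta\|\le C\{\zeta+(\Lambda+1)K^{-s}\}.$$

It remains to bound $\zeta$. The map $\mathcal L_{\mathbf U}$ is block diagonal over the windows. Its $k$-th block has rank at most $sR'Q$ and, by (6), squared operator norm at most $C/(J\eta_k(\mathbf U)^2)$. Under (C2), the inequality of [21] implies that any linear map $\mathcal L$ satisfies
$$\mathbb P\big\{\|\mathcal L\mathsf E\|^2>\sigma^2(2\|\mathcal L\|_{\rm HS}^2+3x\|\mathcal L\|_{\rm op}^2)\big\}\le e^{-x}.$$
Since $\log|\mathcal U_J|\le C\log J$, a union bound and integration give $\mathbb E[\zeta^2\mid\mathbf X]\le CV(K)/J$. This proves (11).

(a) Let $n=N-2R+1$. If (4) holds but $n\alpha\le1$, then $n\ge3$ and $\alpha\le1/3$. In that case replace $\alpha$ by $2/5$, which preserves (C3) and the order of $r_J$. So we may assume $n\alpha>1$. Apply Lemma 2 with
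$$K=\Big\lfloor\min\big\{J^{1/(2s+1)},\,(J/\log^{1+2\alpha}J)^{1/(2s+2\alpha)}\big\}\Big\rfloor .$$
This gives $\mathcal E_J=O_P(r_J)$, and (11) applies.

(b) Let $S$ be the set of unit tensors in $\mathbb R^P$ of rank at most $2R$, and put $\rho_j^*=\inf_{\mathbf a\in S}\|\mathbf X_j\mathbf a\|_F$. Then $\rho_j(\mathbf U)\ge\rho_j^*$ for every $\mathbf U\in\mathcal U$.

By [6, Theorem 2.6 and Lemma 2.15], the intersection of the unit ball with the image of a fixed polynomial map in $p$ variables has $\eta$-covering number $O(\eta^{-p})$. Together with the volume bound in $\mathbb R^P$, this shows that $S$ has an $\eta$-net of size at most $C\eta^{-D_+}$.

Condition (C3) with $t'=-1$ gives $\mathbb P\{\|\mathbf X_j\mathbf a\|_F\le\eta\}\le C\eta^N$ for unit $\mathbf a$. For fixed $\kappa_0$ and $\eta\le1$, it follows that
$$\mathbb P\{\rho_j^*\le\eta,\ \kappa\le\kappa_0\}\le C\eta^{N-D_+}\le C\eta^3 .$$
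Define $\eta_k^*$ from the $\rho_j^*$ as $\eta_k$ was defined from the $\rho_j$. Markov's inequality, applied to the number of small $\rho_j^*$ in $I_k$, gives the same tail bound for $\eta_k^*$. Hence $\sum_k(\eta_k^*)^{-5/2}=O_P(K)$, and so $V(K)=O_P(K+K^{4/5}\log J)$. Take $K=\lfloor J^{1/(2s+1)}\rfloor$ and use (11).

(c) There is a linear quasi-interpolation operator $\mathcal I$ into the cubic splines with $\|g-\mathcal Ig\|\le CH^{-2}\|g''\|$ and $\|(\mathcal Ig)''\|\le C\|g''\|$ [22, Chapter 6]. It acts only on time, so $\mathcal I\beta=\beta_{\mathsf C}$ for some $\mathsf C$ of rank at most $R$. By (7) with $H$ windows, $\|\beta-\beta_{\mathsf C}\|_J\le CH^{-2}\Lambda$.

On $\{\kappa\le\kappa_0\}$, inequality (3) and Theorem 1(a) now give
$$\mathbb E\big[\|\mathbf X(\hat\beta-\beta)\|_J^2\mid\mathbf X\big]\le CJ^{-4/5},\qquad \mathbb E\big[\|\hat\beta''\|^2\mid\mathbf X\big]\le C .$$
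By (2) and Lemma 2, $\mathcal R_J(\hat\beta)=O_P\{(K\log J)^{2\alpha}J^{-4/5}+K^{-4}\}$. Take $K\asymp(J^{4/5}/\log^{2\alpha}J)^{1/(4+2\alpha)}$. ∎

### D. Proof of Theorem 3

Given $\mathbf X$, the Kullback–Leibler divergence between the laws under $\beta$ and $\beta'$ is $J\|\mathbf X(\beta-\beta')\|_J^2/(2\sigma^2)$. We use two standard bounds [23, Chapter 2].

- *Two-point bound.* For two laws at divergence at most $D$, the error probabilities of any test sum to at least $e^{-D}/2$.
- *Fano's bound.* If $m$ laws are each at divergence at most $(\log m)/10$ from a common law, and $m$ is large, then any test has average error at least $1/2$.

(a) Restrict to $\beta=g\,\mathbf e_1\mathbf e_1^{\rm T}$. The data reduce to independent Gaussian observations of $g(t_j)$ with variances at least $\sigma^2/\kappa^2$. The claim follows from the classical lower bound $cJ^{-2s/(2s+1)}$ for equispaced regression over a Sobolev ball [23].

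(b) In window $I_k$, the polynomial fitted to $\mathbf X$ has $\nu$ coefficient matrices, each with $N$ rows. Since $N\nu<\dim\mathcal V$, some unit $\mathbf a_k\in\mathcal V$ is annihilated by all of them. Thus
$$\sum_{t_j\in I_k}\|\mathbf X_j\mathbf a_k\|_F^2\le(J/K)\|\mathcal T_k\mathbf X\|_F^2 .$$

Let $\chi$ be smooth and supported in $(0,1)$, with $\|\chi^{(s)}\|=1$. For unit $\mathbf a\in\mathcal V$ and $0<c_1\le1$, put
$$\beta_{k,\mathbf a}(t)=c_1\Lambda K^{1/2-s}\chi(Kt-k+1)\,\mathbf a\mathbf e_1^{\rm T}.$$
This function lies in $\mathcal B(\Lambda)$ and has norm $c_1\Lambda\|\chi\|K^{-s}$. The divergence of $\beta_{k,\mathbf a_k}$ from zero is at most
$$Cc_1^2JK^{-2s}\|\mathcal T_k\mathbf X\|_F^2. \tag{12}$$

Take $K=\lfloor(J/\log^{1+2\alpha}J)^{1/(2s+2\alpha)}\rfloor$. By Lemma 4, with probability tending to one there are at least $\sqrt K$ windows for which (12) is at most $Cc_1^2\log K$. The corresponding functions have disjoint supports. For small $c_1$, Fano's bound gives $\mathcal R_J^*\ge cK^{-2s}$. Together with (a), this proves $r_J=O_P(\mathcal R_J^*)$.

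For (5), take $K=\lfloor J^{1/(2s+2\alpha)}\rfloor$. Use the prior $\beta=\beta_{1,\mathbf a}$, with $\mathbf a$ uniform on the unit sphere of $\mathcal V$ and independent of $\mathbf X$. By Lemma 4, with probability at least $1/2$, (12) is bounded by a constant for $k=1$.

Given $\mathbf X$, the reflection $\mathbf a\mapsto\mathbf a-2\langle\mathbf a,\mathbf a_1\rangle\mathbf a_1$ preserves the prior. It changes $\beta$ by $2\langle\mathbf a,\mathbf a_1\rangle\beta_{1,\mathbf a_1}$. The event $|\langle\mathbf a,\mathbf a_1\rangle|\ge1/2$ has a fixed positive probability. Applying the two-point bound to each reflected pair and averaging gives (5).

(c) Here the constants may depend on the path. Fix a non-integer $\alpha'$ with $0<\alpha'<\min(\alpha,s)$. Let $\mathbf F(t)$ consist of the first $N+1$ columns of $\mathbf X(t)$. By Lemma 3, $\mathbf F\in C^{\alpha'}$.

Extend $\mathbf F$ to a $C^{\alpha'}$ function on $\mathbb R$. Convolve it at scale $h$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,s$ vanish. The result $\mathbf F_h$ satisfies
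$$\|\mathbf F-\mathbf F_h\|_\infty\le Ch^{\alpha'},\qquad \|\mathbf F_h^{(k)}\|_\infty\le Ch^{-(k-\alpha')_+}\le Ch^{-k(1-\alpha'/s)}\quad(0\le k\le s).$$

Let $\mathbf f_h(t)$ be the vector of signed maximal minors of $\mathbf F_h(t)$, so that $\mathbf F_h\mathbf f_h=0$. Leibniz's rule gives $\|\mathbf f_h^{(s)}\|_\infty\le Ch^{\alpha'-s}$. As $h\to0$, $\mathbf f_h$ converges uniformly to the corresponding vector $\mathbf f_0$ for $\mathbf F$. Since $\mathbf X(0)$ has a density, $\|\mathbf f_0\|>0$ almost surely.

Pad $\mathbf f_h$ with zeros, and put $\Delta=ch^{s-\alpha'}\mathbf f_h\mathbf e_1^{\rm T}$ with $h=J^{-1/(2s)}$. This function has at most $2R$ nonzero entries. Splitting them into two groups of at most $R$ writes $\Delta=\beta-\beta'$, with $\beta,\beta'\in\mathcal B(\Lambda)$ for small $c$.

Since $\|\mathbf X\Delta\|_\infty\le Ch^s$, the divergence is bounded, while $\|\Delta\|^2\ge cJ^{-(1-\alpha'/s)}$. The two-point bound gives the first claim as $\alpha'$ increases to $\min(\alpha,s)$.

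If $\alpha>s$, then $\mathbf f_0\in C^s$. The choice $\Delta=c\,\mathbf f_0\mathbf e_1^{\rm T}$ gives $\mathbf X\Delta\equiv0$, so $\beta$ is not identifiable. ∎
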